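\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}

\title{Optimal Learning Rate Schedules by Direct Verification:\\
One Short Proof for Power Decay and Warmup--Stable--Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{li2026optimal} on optimal learning rate (LR) schedules under the functional scaling law. For a source exponent $s>0$ and a capacity exponent $q>1$, the theorem says that the best schedule below a stability cap is a power decay of exponent $2q-1$. The decay starts at once if $s>1-1/q$ and follows a long plateau if $s<1-1/q$. The original proof passes through KKT conditions in function space, a rearrangement argument, and an implicitly defined two-parameter optimization. We construct one candidate for all $s$ and compare it directly with every admissible schedule, using a pointwise inequality and the sign of one derivative. Only one-variable calculus is needed. The same argument proves existence and uniqueness, allows arbitrary offsets in the scaling law, and determines the optimal schedule at the boundary $s=1-1/q$.
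\end{abstract}

\section{Introduction}

An LR schedule trades training progress against gradient noise. Some successful schedules lower the LR throughout training, whereas warmup--stable--decay (WSD) holds it fixed until shortly before the end \citep{hu2024minicpm}. The \textbf{functional scaling law (FSL)} of \citet{li2025functional} turns the choice between them into a variational problem, by modeling the final loss as an explicit functional of the schedule.

\citet{li2026optimal} minimize this functional under an upper bound on the LR, and find power decay for easy tasks and a WSD-like schedule for hard tasks. Their argument for easy tasks is a short application of Cauchy--Schwarz. For hard tasks the bound is active, and the argument is much longer. It uses necessary conditions to reduce the problem to a two-parameter family, and then analyzes that family in detail. Yet the two answers have the same form. This suggests a question: \emph{can one elementary comparison prove optimality in both regimes?}

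\paragraph{Our contributions.}
We show that it can. The characterization is due to \citet{li2026optimal}, and our contribution is its proof.
\begin{itemize}
\item \textbf{One verification covers both regimes.} We charge a price $\lambda$ for each training step. The loss of any schedule is then bounded below by a function of its total intrinsic time alone. The key observation is that the derivative of this function, divided by the square root of the forgetting kernel, is easy to sign whether or not the cap is active. This certifies the shape and the total intrinsic time together.
\item \textbf{The shorter proof gives more.} It shows that a minimizer exists and is unique, and it does not normalize the offsets in the FSL. It also gives the limiting decay ratio at $s=1-1/q$, a case that the original theorem leaves undecided.
\end{itemize}
The complete proof is Appendix~\ref{app:main}. It uses no result from the works we cite.

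\section{Related work}

\paragraph{Optimal LR schedules.}
The closest work is \citet{li2026optimal}, whose proof we compare with ours in Section~\ref{sec:sketch}. Concurrently with them, \citet{bordelon2026theory} obtained the same two phases for a random feature model by optimal control, deriving the decay profile from a conservation law for extremals. We use the same state variable as they do, the LR integrated over the remaining steps. The rule that the LR should scale as the inverse square root of the kernel appears in both papers.

\paragraph{Optimal rates.}
\citet[Proposition~E.5]{wang2026sign} derive the optimal loss exponents over bounded schedules for SGD and SignSGD. For SGD, \citet{wen2026transfer} prove that power decay attains the optimal leading constant in the easy phase, and give a lower bound over bounded schedules in the hard phase. Those results describe the asymptotic loss. The theorem treated here also identifies the exact minimizer of the FSL objective.

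\paragraph{Batch size and data schedules.}
\citet{wang2026fast} study a batch size problem with the same variational structure, in which the batch size plays the role of the reciprocal LR. They assume a large minimum batch size, and their hard regime then includes the boundary. In a model with data quality, \citet{zhu2026data} obtain a clipped square-root batch size by minimizing a Lagrangian pointwise. Our minimization~\eqref{eq:vg} is the same calculation.

\paragraph{Sufficient conditions for optimality.}
Certifying an optimum by pricing a constraint is classical \citep{everett1963}. So is bounding an integrand below by an exact derivative, which is Carath\'eodory's method; see \citet{pesch2012}. What we add is the explicit price~\eqref{eq:price} and the monotonicity in~\eqref{eq:key}. Together they make these devices handle the cap and the free total intrinsic time at once.

\section{Setup and functional description}

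\textbf{Notation.} The parameters $s>0$, $q>1$ and $c_S,c_K,M>0$ are fixed, and $s_c=1-1/q$. The relations $\lesssim$ and $\eqsim$ hide positive constants that depend only on these parameters, and $a\sim b$ means $a/b\to1$. Limits are taken as $N\to\infty$ unless stated otherwise, and $x_+=\max\{x,0\}$.

The signal-learning function and the forgetting kernel are
\[
\cS(t)=(c_S+t)^{-s},\qquad \cK(t)=(c_K+t)^{-(2-1/q)}.
\]
We write $D(t)=-\cS'(t)=s(c_S+t)^{-s-1}$. A schedule for the horizon $N$ is \emph{admissible} if it is a measurable function $\eta:[0,N]\to[0,M]$. Here $M$ is the stability threshold, denoted $\eta_{\mathrm{stability}}$ by \citet{li2026optimal}. Schedules that agree almost everywhere are identified. The remaining and total \emph{intrinsic times} are
\[
R_\eta(z)=\int_z^N\eta(x)\dd x,\qquad T_\eta=R_\eta(0).
\]
The design problem is
\begin{equation}\label{eq:problem}
\min_{\eta\text{ admissible}}\ \cF[\eta],\qquad
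\cF[\eta]=\cS(T_\eta)+\int_0^N\cK(R_\eta(z))\,\eta(z)^2\dd z .
\end{equation}
Since $R_\eta$ is Lipschitz and $R_\eta'=-\eta$ almost everywhere, the chain rule gives, for every continuous $f$,
\begin{equation}\label{eq:chain}
\int_z^N f(R_\eta(x))\,\eta(x)\dd x=\int_0^{R_\eta(z)}f(y)\dd y .
\end{equation}
This holds even if $\eta$ vanishes on a set of positive measure.

\section{Optimal learning rate schedules}

We state the theorem with a single formula for all regimes.

\begin{theorem}[Optimal LR schedules]\label{thm:main}
For all sufficiently large $N$, problem~\eqref{eq:problem} has a unique minimizer. It is
\begin{equation}\label{eq:shape}
\eta^*(z)=m\left(1-(1-\varepsilon_N)\frac{(z-N_1)_+}{N-N_1}\right)^{2q-1},
\end{equation}
where $m\in(0,M]$ and $N_1\in[0,N)$ depend on $N$, and $0<\varepsilon_N\to0$. Let $\cE_N^*=\cF[\eta^*]$ and $r_N^*=(N-N_1)/N$.
\begin{itemize}
\item \textbf{Easy-task regime} ($s>s_c$). We have
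\[
N_1=0,\qquad m\eqsim N^{-\frac{s-1+1/q}{s+1/q}},\qquad \cE_N^*\eqsim N^{-\frac{sq}{sq+1}}.
\]
\item \textbf{Hard-task regime} ($s<s_c$). We have
\[
m=M,\qquad r_N^*\eqsim N^{-\frac{(1-1/q)-s}{2-1/q}},\qquad \cE_N^*\eqsim N^{-s}.
\]
\end{itemize}
\end{theorem}

Appendix~\ref{app:main} contains the proof, and Section~\ref{sec:sketch} explains its idea.

\paragraph{Relation to the original statement.}
\citet[Section~4]{li2026optimal} write the decay as $(1+\delta_N-x)^{2q-1}$, where $x=(z-N_1)/(N-N_1)$ and $\delta_N\to0$. For easy tasks, \eqref{eq:shape} is exactly their formula, with $\delta_N=\varepsilon_N/(1-\varepsilon_N)$ and prefactor $\eta_{\mathrm{peak}}=m(1-\varepsilon_N)^{2q-1}\sim m$.

For hard tasks, \eqref{eq:shape} is their formula $M(1+\delta_N-x)^{2q-1}$ with $\delta_N=\varepsilon_Nx$, which tends to zero uniformly in $z$. In this regime their $\delta_N$ has to be read as such a uniform error term. It cannot be constant in $z$, since continuity of $\eta^*$ at $N_1$ would force $\delta_N=0$, whereas $\eta^*(N)>0$. Formula~\eqref{eq:shape} agrees with the exact intrinsic-time profile in their appendix.

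\paragraph{The boundary.}
Formula~\eqref{eq:shape} also holds at $s=s_c$. Appendix~\ref{app:boundary} reads off its parameters.

\begin{corollary}[Optimal schedule at the boundary]\label{cor:boundary}
If $s=s_c$, then $m\to\min\{M,s/2\}$, $\cE_N^*\eqsim N^{-s}$, and
\[
r_N^*\to\frac{2q\theta}{1+(2q-1)\theta},\qquad
\theta=\bigl(\max\{1,\ s/M-1\}\bigr)^{-1/(1+s)}.
\]
If $M>s/2$, then $N_1=0$ for large $N$. If $M<s/2$, the plateau and the decay each occupy a positive limiting fraction of training.
\end{corollary}

\section{Proof sketch and interpretation}\label{sec:sketch}

\paragraph{Step 1: Price the training steps.}
Suppose that each step costs $\lambda$ and that intrinsic time $y$ remains. Covering one unit of intrinsic time at LR $u$ costs $u\cK(y)$ in noise and $\lambda/u$ in steps. Let $g(y)$ be the least total cost over $0<u\le M$, and let $v(y)$ be the LR that attains it. Our candidate always uses the LR $v(y)$. For a total intrinsic time $T$, we set the price so that the marginal cost $g(T)$ equals the marginal gain $D(T)$. We then choose $T$ so that the candidate takes exactly $N$ steps.

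\paragraph{Step 2: Compare with every schedule.}
No schedule pays less than $g$ per unit of intrinsic time, so
\[
\cF[\eta]+\lambda N\ \ge\ \cS(T_\eta)+\int_0^{T_\eta}g(y)\dd y,
\]
with equality for the candidate. Without a cap, $g/\sqrt{\cK}$ would be constant. With a cap it is non-decreasing. Since $D/\sqrt{\cK}$ eventually decreases to zero, the right side is smallest at $T_\eta=T$ once $T$ is large.

\paragraph{Step 3: Read off the regime.}
The candidate starts at the LR
\[
m=\min\left\{M,\ \frac{D(T)}{2\cK(T)}\right\},\qquad\text{where}\quad \frac{D(T)}{\cK(T)}\sim s\,T^{s_c-s}.
\]
The phase transition is the change of sign of this exponent.

\paragraph{Comparison with the original proof.}
The table lists what replaces each part of the hard-task argument in \citet[Appendix~A]{li2026optimal}.
\begin{center}\small
\begin{tabular}{p{0.22\textwidth}p{0.39\textwidth}p{0.29\textwidth}}
\toprule
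Conclusion & Original proof & This proof\\
\midrule
Decay profile & KKT and Euler--Lagrange conditions & Scalar minimization~\eqref{eq:vg}\\[3pt]
Plateau comes first & Rearrangement argument & $v$ is monotone\\[3pt]
No jump when the decay starts & Implicit differentiation and elimination in two parameters & $v$ is continuous\\[3pt]
Optimal decay length & Compactness, exclusion of three boundary cases, and stationarity & One sign change~\eqref{eq:key} and the identity~\eqref{eq:Delta}\\
\bottomrule
\end{tabular}
\end{center}
The easy-task regime needs no separate optimality argument. The regimes are distinguished only in the last lines, to compute exponents.

\section{Conclusion and discussion}

Power decay and WSD both come from the rule $\eta=\min\{M,\sqrt{\lambda/\cK(R_\eta)}\}$, and one comparison proves that this rule is globally optimal. The comparison uses little about power laws. Suppose that $\cK$ and $D=-\cS'$ are positive and continuous, and that $\cK$ and $D/\sqrt{\cK}$ are non-increasing. Then Steps~1 and~2 give the unique minimizer for every $N>0$. This covers the case $c_S=c_K$.

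Like the original theorem, our results concern the objective~\eqref{eq:problem}, which describes the risk of SGD only up to constant factors. In particular, the threshold $s/2$ in Corollary~\ref{cor:boundary} depends on the relative weight of the two terms in that objective.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Step 1: Constructing the candidate}

For $T\ge0$, maximize the quadratic $uD(T)-u^2\cK(T)$ over $u\in[0,M]$. The maximizer and the maximum are
\begin{equation}\label{eq:price}
m=\min\left\{M,\ \frac{D(T)}{2\cK(T)}\right\}>0,\qquad
\lambda=mD(T)-m^2\cK(T)>0.
\end{equation}
For $y\ge0$, define the continuous functions
\begin{equation}\label{eq:vg}
g(y)=\min_{0<u\le M}\left(u\cK(y)+\frac{\lambda}{u}\right),\qquad
v(y)=\min\left\{M,\ \sqrt{\lambda/\cK(y)}\right\}.
\end{equation}
The minimum defining $g(y)$ is attained exactly at $u=v(y)$. By the definition of $\lambda$, we have $u\cK(T)+\lambda/u\ge D(T)$ on $(0,M]$, with equality at $u=m$. Hence
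\begin{equation}\label{eq:match}
g(T)=D(T),\qquad v(T)=m.
\end{equation}

Let $n(T)=\int_0^T\dd y/v(y)$, where $v$ depends on $T$ through $\lambda$. The function $n$ is continuous, because $v$ is positive and jointly continuous in $(T,y)$. Also $n(0)=0$ and $n(T)\ge T/M$. So for each $N$ we can fix a $T$ with $n(T)=N$. Since $n$ is bounded on bounded intervals, $T\to\infty$ as $N\to\infty$.

Define $R^*$ and $\eta^*$ on $[0,N]$ by
\begin{equation}\label{eq:candidate}
\int_0^{R^*(z)}\frac{\dd y}{v(y)}=N-z,\qquad \eta^*(z)=v(R^*(z)).
\end{equation}
Then $(R^*)'=-\eta^*$, $R^*(N)=0$ and $R^*(0)=T$. Thus $\eta^*$ is admissible, $R_{\eta^*}=R^*$ and $T_{\eta^*}=T$.

\subsection{Step 2: Verifying global optimality}

By~\eqref{eq:vg} and $\lambda>0$,
\[
\cK(y)u^2+\lambda\ \ge\ g(y)\,u\qquad\text{for all } y\ge0 \text{ and } u\in[0,M],
\]
with equality exactly when $u=v(y)$. For an admissible $\eta$, put $y=R_\eta(z)$ and $u=\eta(z)$, and integrate using~\eqref{eq:chain}:
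\begin{equation}\label{eq:lower}
\cF[\eta]+\lambda N\ \ge\ \Phi(T_\eta),\qquad\text{where}\quad \Phi(t)=\cS(t)+\int_0^tg(y)\dd y .
\end{equation}
Equality holds for $\eta^*$. Conversely, equality forces $\eta=v(R_\eta)$ almost everywhere. In that case \eqref{eq:chain} with $f=1/v$ shows that $R_\eta$ satisfies~\eqref{eq:candidate}, so $\eta=\eta^*$.

It remains to show that $T$ minimizes $\Phi$. Let $h=D/\sqrt{\cK}$. Substituting $p=u\sqrt{\cK(t)}$ in~\eqref{eq:vg} gives
\begin{equation}\label{eq:key}
\frac{\Phi'(t)}{\sqrt{\cK(t)}}=\min_{0<p\le M\sqrt{\cK(t)}}\left(p+\frac{\lambda}{p}\right)-h(t).
\end{equation}
The minimum is non-decreasing in $t$, because it is taken over a shrinking interval. By~\eqref{eq:match}, it equals $h(T)$ at $t=T$.

The function $h(t)=s(c_S+t)^{-s-1}(c_K+t)^{1-1/(2q)}$ is positive and does not depend on $N$. As $t\to\infty$, we have $h(t)\to0$ and $th'(t)/h(t)\to-s-1/(2q)<0$, so $h$ decreases on some interval $[t_0,\infty)$. For large $N$ we have $T\ge t_0$ and $h(T)\le\min_{[0,t_0]}h$. Then $h\ge h(T)$ on $[0,T]$ and $h\le h(T)$ on $[T,\infty)$.

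By~\eqref{eq:key}, it follows that $\Phi'\le0$ on $[0,T]$ and $\Phi'\ge0$ on $[T,\infty)$. Every admissible $\eta\ne\eta^*$ therefore satisfies
\[
\cF[\eta]+\lambda N\ >\ \Phi(T_\eta)\ \ge\ \Phi(T)\ =\ \cF[\eta^*]+\lambda N .
\]
So $\eta^*$ is the unique minimizer.

\subsection{Step 3: Reading off the shape and the rates}

\paragraph{The shape.}
By~\eqref{eq:price}, $\lambda/m^2=D(T)/m-\cK(T)$. Define $\Delta$ by
\begin{equation}\label{eq:Delta}
\cK(\Delta)=\frac{\lambda}{m^2}=\max\left\{\cK(T),\ \frac{D(T)}{M}-\cK(T)\right\}.
\end{equation}
The right side is at least $\cK(T)$ and tends to zero. So $\Delta\in(0,T]$ is well defined for large $N$, and $\Delta\to\infty$.

The function $v$ is non-decreasing, and $v(\Delta)=m=v(T)$. Hence $\eta^*=m$ until $R^*$ reaches $\Delta$, which happens at step $N_1=(T-\Delta)/m$. On $[N_1,N]$,
\[
\eta^*=m\sqrt{\frac{\cK(\Delta)}{\cK(R^*)}}=m\,w^{2q-1},\qquad\text{where}\quad
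w=\left(\frac{c_K+R^*}{c_K+\Delta}\right)^{1/(2q)}.
\]
The equation $(R^*)'=-\eta^*$ becomes $w'=-m/(2q(c_K+\Delta))$. Thus $w$ falls linearly from $w(N_1)=1$ to
\[
w(N)=\varepsilon_N:=\left(\frac{c_K}{c_K+\Delta}\right)^{1/(2q)}\to0 .
\]
This proves~\eqref{eq:shape}. The slope of $w$, together with $mN_1=T-\Delta$, gives
\begin{equation}\label{eq:lengths}
m(N-N_1)=2q(1-\varepsilon_N)(c_K+\Delta)\sim2q\Delta,\qquad
mN\sim T+(2q-1)\Delta\eqsim T .
\end{equation}

\paragraph{The loss.}
Since $\cK v^2\le\lambda\le mD(T)$, the noise term of $\cF[\eta^*]$ lies between $0$ and $mND(T)\eqsim T^{-s}$. The signal term is $\cS(T)\eqsim T^{-s}$. So, for every $s>0$,
\begin{equation}\label{eq:loss}
\cE_N^*\eqsim T^{-s}.
\end{equation}

\paragraph{The two regimes.}
We have $D(T)/\cK(T)\sim s\,T^{s_c-s}$.
\begin{itemize}
\item If $s>s_c$, this ratio tends to $0$. For large $N$, \eqref{eq:Delta} gives $\Delta=T$, so $N_1=0$, and \eqref{eq:price} gives $m\eqsim T^{s_c-s}$. By~\eqref{eq:lengths}, $N\eqsim T/m\eqsim T^{s+1/q}$. Therefore
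\[
m\eqsim N^{-\frac{s-s_c}{s+1/q}},\qquad \cE_N^*\eqsim T^{-s}\eqsim N^{-\frac{sq}{sq+1}}.
\]
\item If $s<s_c$, the ratio tends to $\infty$. For large $N$, \eqref{eq:price} gives $m=M$, so $T\eqsim N$ by~\eqref{eq:lengths}. By~\eqref{eq:Delta}, $\cK(\Delta)\sim D(T)/M\eqsim N^{-s-1}$, so $\Delta\eqsim N^{(s+1)/(2-1/q)}$. Therefore
\[
r_N^*\eqsim\frac{\Delta}{N}\eqsim N^{-\frac{s_c-s}{2-1/q}},\qquad \cE_N^*\eqsim T^{-s}\eqsim N^{-s}.
\]
\end{itemize}
All claims of Theorem~\ref{thm:main} follow. \qed

\section{Proof of Corollary~\ref{cor:boundary}}\label{app:boundary}

When $s=s_c$, we have $D(T)/\cK(T)\to s$. So $m\to\min\{M,s/2\}$ by~\eqref{eq:price}, and \eqref{eq:lengths} and \eqref{eq:loss} give $T\eqsim N$ and $\cE_N^*\eqsim N^{-s}$. By~\eqref{eq:Delta}, $\cK(\Delta)/\cK(T)\to\max\{1,s/M-1\}$. Since $2-1/q=1+s$, this means $\Delta/T\to\theta$. Now \eqref{eq:lengths} yields
\[
r_N^*\sim\frac{2q\Delta}{T+(2q-1)\Delta}\to\frac{2q\theta}{1+(2q-1)\theta}.
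\]
If $M>s/2$, the maximum in~\eqref{eq:Delta} equals $\cK(T)$ for large $N$, so $\Delta=T$ and $N_1=0$. If $M<s/2$, then $0<\theta<1$, and the limit lies strictly between $0$ and $1$. \qed

\end{document}
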